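# Sample-path solution of stochastic mathematical programs with complementarity constraints: Exact convergence conditions when derivatives are estimated separately

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sample-path method for stochastic mathematical programs with complementarity constraints whose limit functions are continuously differentiable. As in Birbil, Gürkan and Listeş (2004), functions and derivatives are replaced by separate continuous estimates. Their main theorem gives a sufficient determinantal condition for the existence and convergence of approximating weakly stationary points. We give conditions that are necessary and sufficient for this to happen under all such estimates. With at least three variables, a compact set of primal-dual solutions has the property exactly when it is isolated and a cohomological degree is nonzero. For a single stationary point, in any dimension, the criterion is that the point is isolated, the Mangasarian-Fromovitz condition holds, and one branch nonlinear program has nonzero index. If second derivatives exist at that point, we also characterize the linear error bound. An isolated set that lacks the property already lacks it for independent sample averages with integrable noise.

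**Keywords:** stochastic mathematical programs with complementarity constraints, sample-path methods, weak stationarity, stability, topological degree

## 1 Introduction

Mathematical programs with complementarity constraints (MPCC's) model decisions that must respect an equilibrium. When the defining functions are expectations or steady-state quantities, they have to be estimated. The sample-path method fixes one simulation run and solves the resulting deterministic problem. To justify it, one must show that this problem has solutions and that they are close to the true ones.

Birbil *et al.* (2004) proved both facts for weakly stationary points, building on Robinson (1980), Gürkan *et al.* (1999), and Scheel and Scholtes (2000). Their derivative estimates need not be the derivatives of their function estimates, which matters in simulation. Their Theorem 1 assumes that a family of bordered Hessians have determinants of one nonzero sign. This requires second derivatives, independent active gradients, and strong regularity of several nonlinear programs at once.

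We keep their class of approximations and determine when the conclusion is true. For continuously differentiable limit functions, our contributions are the following.

- With at least three variables, we characterize the compact solution sets to which the method always converges (Theorem 1). Continua of stationary points and nonunique multipliers are allowed. Sufficiency holds in every dimension.
- For a single stationary point, in every dimension, we reduce the criterion to finitely many integers. If the method always converges there, then one fixed branch of the problem always supplies solutions. With second derivatives we obtain an exact condition for the conclusion of Theorem 1 of Birbil *et al.* (Theorem 2).
- We show that the reduction to one branch can fail for a continuum (Example 2).
- We show that, at an isolated solution set, any failure of the method can be reproduced by independent sample averages (Theorem 3).

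The main work lies in necessity. The weak stationarity conditions define a branched set, so one Brouwer degree does not describe them. Moreover, solutions must be removed by changing the problem data, which cannot depend on the multipliers.

Section 2 gives the setting and reviews earlier work. Section 3 contains the main results, Section 4 discusses them, and Section 5 concludes. Two technical propositions are proved in Appendix 1. The topological results that we quote are stated in Appendix 2 as (T1)–(T7).

## 2 Background material and the sample-path setting

Let $\Theta\subseteq\mathbb R^{n_0}$ be open. Let $f,g,h,F$ be continuously differentiable on $\Theta$, with values in $\mathbb R,\mathbb R^p,\mathbb R^q,\mathbb R^{m\times l}$, where $m\ge1$ and $l\ge2$. The limit problem is

$$\min f(z)\quad\text{s.t.}\quad \min_iF_{ki}(z)=0\ \ (k=1,\dots,m),\quad g(z)\le0,\quad h(z)=0 .$$

Write $c=(F,-g,-h):\Theta\to\mathbb R^N$, and collect the multipliers in $y\in\mathbb R^N$. The indices split into $I_F$, $I_g$, $I_h$, and $I_F$ splits into the rows $I_1,\dots,I_m$. Let $\mathcal W$ be the set of $(u,y)\in\mathbb R^N\times\mathbb R^N$ with

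$$u\ge0,\qquad u_iy_i=0\ \ \forall i,\qquad u_{I_h}=0,\qquad y_{I_g}\ge0,\qquad \min_{i\in I_k}u_i=0\ \ \forall k .$$

It is a finite union of $N$-dimensional convex polyhedral cones.

The *data space* is $X=\mathbb R^{n_0}\times\mathbb R^{N\times n_0}\times\mathbb R^N$. For $x=(a,B,u)\in X$ put

$$\Lambda(x)=\{y\mid a=B^\top y,\ (u,y)\in\mathcal W\},\qquad \Sigma=\{x\mid\Lambda(x)\ne\emptyset\}.$$

With $D(z)=(\nabla f(z),\nabla c(z),c(z))$, the weak stationarity conditions read

$$y\in\Lambda(D(z)).\tag{1}$$

Let $Z$ be the set of their solutions $(z,y)$.

A sequence of random maps $D^n=(a^n,B^n,c^n):\Theta\to X$ is *admissible* if, with probability one, each $D^n$ is continuous and $D^n\to D$ uniformly on compact sets. These are assumptions 1)–4) in Theorem 1 of Birbil *et al.* (2004). Their approximating system (12) is

$$y\in\Lambda(D^n(z)).\tag{2}$$

**Definition 1** *A nonempty compact set $S\subseteq Z$ is* stable *if it has an open neighborhood $G$, with compact closure in $\Theta\times\mathbb R^N$, such that the following holds almost surely for every admissible sequence. The set $Z_n$ of solutions of (2) in $G$ is nonempty and compact for all large $n$, and*

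$$e_n:=\max_{(z,y)\in Z_n}\operatorname{dist}((z,y),S)\to0 .$$

*It is* linearly stable *if moreover $e_n\le\alpha\xi_n$ for all large $n$, where $\alpha$ does not depend on the sequence and*

$$\xi_n=\sup_{(z,y)\in G}\big\|\big(a^n(z)-B^n(z)^\top y,\ c^n(z)\big)-\big(\nabla f(z)-\nabla c(z)^\top y,\ c(z)\big)\big\| .$$

The conclusion of their Theorem 1 is the linear stability of a singleton.

Later work on this stochastic model concerns mainly the limits and rates of sampled stationary points; see Meng and Xu (2006), Liu *et al.* (2011), and Xu and Ye (2011). For deterministic problems, Jongen *et al.* (2012) and Hernández Escobar and Rückmann (2021) characterize strong stability of C-stationary points. That property includes local uniqueness and concerns perturbations that are small up to second order. Gfrerer and Klatte (2016) give sufficient conditions for upper Lipschitz and Hölder estimates and for the persistence of local minimizers. Ding *et al.* (2017) characterize existence together with a linear bound at local minimizers of conic programs. We know of no earlier necessary and sufficient condition for Definition 1.

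Several ideas used below are classical. Existence through degree theory appears in Kojima (1980) and Gowda and Pang (1994). The removal of solutions of index zero goes back to Hopf; see O'Neill (1953) for fixed points and Franek and Krčál (2015) for equations on polyhedra. Those removal results allow arbitrary perturbations of the equation, which (2) does not. The link between bounded multipliers and the Mangasarian-Fromovitz condition is due to Gauvin (1977). Our proof of the linear bound adapts the standard noncriticality argument for nonlinear programs; see Izmailov *et al.* (2013).

## 3 Solvability and convergence of the approximating problems

### 3.1 Constraint qualification, branches, and degree

Let $X_0$ be the set of $(a,B,u)\in X$ for which

$$B^\top y=0,\quad y_{I_g}\ge0,\quad u_iy_i=0\ \ \forall i\qquad\Longrightarrow\qquad y=0.\tag{3}$$

At a feasible $z$, the condition $D(z)\in X_0$ is the dual form of the Mangasarian-Fromovitz constraint qualification (MFCQ) for MPCC's. We call $S\subseteq Z$ *isolated* if it is relatively open in $Z$.

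**Lemma 1**

*a) $X_0$ is open. If $x_j\to x\in X_0$ and $y_j\in\Lambda(x_j)$, then $\{y_j\}$ is bounded and its cluster points lie in $\Lambda(x)$. In particular, $X_0\setminus\Sigma$ is open.*

*b) Let $S$ be nonempty, compact and isolated. Its projection on $\Theta$ has a neighborhood $Y\subset\Theta$, a finite union of closed cubes of a grid, with $D(Y)\subset X_0$ and $Z\cap(Y\times\mathbb R^N)=S$. If $z_j\in Y$, $\|x_j-D(z_j)\|\to0$ and $y_j\in\Lambda(x_j)$, then $\operatorname{dist}((z_j,y_j),S)\to0$.*

*c) A nonempty compact $S\subseteq Z$ is stable if and only if it is isolated and, for every admissible sequence, (2) almost surely has a solution with $z\in Y$ for all large $n$.*

**Proof.** a) Limits of unit vectors violating (3) violate (3), so $X_0$ is open. If $\|y_j\|\to\infty$ along a subsequence, a cluster point of $y_j/\|y_j\|$ violates (3) at $x$. The rest follows because $\mathcal W$ is closed.

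b) Let $z$ lie in the projection $K$ of $S$. The fiber of $S$ over $z$ is nonempty, compact and open in the convex polyhedron $\Lambda(D(z))$, so it equals this polyhedron. The recession cone of the polyhedron is therefore trivial, which is (3). By a), weakly stationary points outside $K$ cannot accumulate at $K$. This gives $Y$, and a) gives the last assertion.

c) Taking $D^n=D$ shows that a stable set is isolated. The equivalence then follows from b). For sufficiency, take any bounded open $G$ with $S\subset G\subset Y\times\mathbb R^N$. ∎

A *branch* is a set $J\subset I_F$ that contains no whole row. Its nonlinear program imposes $c_i\ge0$ for $i\in J\cup I_g$ and $c_i=0$ otherwise. Define $\kappa_J(w)=(u,y)$ for $w\in\mathbb R^N$ by

$$(u_i,y_i)=\big((-w_i)^+,\,w_i^+\big)\ \text{ for } i\in J\cup I_g,\qquad (u_i,y_i)=(0,w_i)\ \text{ otherwise.}$$

This is a homeomorphism onto a closed set $\mathcal W_J$, and $\mathcal W=\bigcup_J\mathcal W_J$. For $x=(a,B,u)$, let $\mathcal J(x)$ be the set of branches $J\supseteq\{i\in I_F\mid u_i>0\}$ such that $y_J=0$ for some $y\in\Lambda(x)$.

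Put $\nu=n_0+N$. A continuous data map $E(z)=(\hat a(z),\hat B(z),\hat c(z))$ defines

$$\Phi^E(z,u,y)=\big(\hat a(z)-\hat B(z)^\top y,\ \hat c(z)-u\big)\in\mathbb R^\nu,\qquad (u,y)\in\mathcal W .$$

We write $\Phi=\Phi^D$ and identify its zeros with $Z$.

Let $O$ be open in $\mathbb R^{n_0}\times\mathcal W$, and let $\Psi:O\to\mathbb R^\nu$ be continuous with compact zero set. Pulling back the generator of $H^\nu(\mathbb R^\nu,\mathbb R^\nu\setminus\{0\})$ gives the *degree class*

$$[\Psi]_O\in H^\nu_c(O)$$

in integer cohomology with compact supports. It vanishes if $\Psi$ has no zero. It is invariant under homotopies whose zeros stay in a compact subset of $O$.

Let $\deg_J\Psi$ be the Brouwer degree at $0$ of $(z,w)\mapsto\Psi(z,\kappa_J(w))$. It is the image of $[\Psi]_O$ under the homomorphism

$$H_c^\nu(O)\to H_c^\nu\big(O\cap(\mathbb R^{n_0}\times\mathcal W_J)\big)\to H_c^\nu(\mathbb R^\nu)=\mathbb Z .\tag{4}$$

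An *isolating neighborhood* of $S$ is an open $O\subseteq\Theta\times\mathcal W$ in which the zero set of $\Phi$ is $S$. Suppose $\bar z$ is an isolated weakly stationary point satisfying MFCQ. Its *branch index* $\operatorname{ind}_J(\bar z)$ is $\deg_J\Phi$ on $V\times\mathcal W$, for a small neighborhood $V$ of $\bar z$.

Finally, suppose that $f$ and $c$ are twice differentiable at $\bar z$. Write $\bar B=\nabla c(\bar z)$, and let $\nabla^2L(y)$ be the Hessian of $f-y^\top c$ at $\bar z$. A multiplier $\bar y\in\Lambda(D(\bar z))$ is *critical* if there are $d\ne0$ and $\eta$ with

$$\nabla^2L(\bar y)d=\bar B^\top\eta,\qquad (c(\bar z)+t\bar Bd,\ \bar y+t\eta)\in\mathcal W\ \text{ for all small } t>0.\tag{5}$$

### 3.2 Exact conditions for the sample-path method

**Theorem 1** *Let $f,g,h,F$ be continuously differentiable, and let $S\subseteq Z$ be nonempty and compact. If $S$ has an isolating neighborhood $O$ with $[\Phi]_O\ne0$, then $S$ is stable. If $n_0\ge3$, this condition is also necessary.*

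**Proof.** Suppose $[\Phi]_O\neq0$, and take $Y$ from Lemma 1. We may replace $O$ by $O\cap(\operatorname{int}Y\times\mathcal W)$, since the class on the smaller set maps to the class on the larger one.

Fix a sample path on which the $D^n$ are continuous and converge. By Lemma 1b), for large $n$ the zeros in $Y\times\mathcal W$ of all the maps $\Phi^{D+t(D^n-D)}$, $0\le t\le1$, lie in a compact subset of $O$. Hence $[\Phi^{D^n}]_O=[\Phi]_O\ne0$, and (2) has a solution with $z\in Y$. By Lemma 1c), $S$ is stable.

Now let $n_0\ge3$ and let $S$ be stable, hence isolated. Suppose that the degree class vanishes on every isolating neighborhood. Given $\tau>0$, choose a compact polyhedral neighborhood $P\subset\operatorname{int}Y\times\mathcal W$ of $S$ on which $\|\Phi\|<\tau/2$. Let $O$ be its interior in $\Theta\times\mathcal W$, and put $\partial P=P\setminus O$.

We have $\dim P=\nu$ and $H^\nu_c(O)=H^\nu(P,\partial P)$. By Hopf's theorem (T6), $\Phi|_{\partial P}$ extends to a map of $P$ into the punctured ball of radius $\tau/2$. Continuing this map by $\Phi$ outside $P$ gives a zero-free $\Psi$ on $Y\times\mathcal W$ with $\|\Psi-\Phi\|\le\tau$.

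The map $\Psi$ need not come from problem data. However, since $\tau$ is arbitrary, Proposition 2 in Appendix 1 yields continuous maps $D^n:Y\to X_0\setminus\Sigma$ that converge uniformly to $D$. Extend $D^n-D$ to $\Theta$ without increasing its supremum norm. The resulting sequence is admissible, and (2) never has a solution with $z\in Y$. This contradicts Lemma 1c). ∎

Over a single stationary point, the degree class can be replaced by ordinary Brouwer degrees.

**Theorem 2** *Let $f,g,h,F$ be continuously differentiable, let $n_0$ be arbitrary, and let $S\subseteq Z\cap(\{\bar z\}\times\mathbb R^N)$ be nonempty and compact.*

*1°. $S$ is stable if and only if both of the following hold:*

*(i) $\bar z$ is an isolated weakly stationary point satisfying MFCQ, and $S=\{\bar z\}\times\Lambda(D(\bar z))$;*

*(ii) $\operatorname{ind}_J(\bar z)\ne0$ for at least one $J\in\mathcal J(D(\bar z))$.*

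*For such a $J$ and every admissible sequence, $Z_n$ almost surely contains, for all large $n$, a point with $(c^n(z),y)\in\mathcal W_J$.*

*2°. Suppose also that the functions are twice differentiable at $\bar z$. Then $S$ is linearly stable if and only if (i) and (ii) hold and no multiplier is critical. Under MFCQ, the absence of critical multipliers already implies that $\bar z$ is isolated.*

**Proof.** 1°. By Lemma 1, (i) says exactly that $S$ is isolated. Under (i) and (ii), stability follows from (4) and Theorem 1. The homotopy in that proof also preserves $\deg_J$, which gives the last assertion.

Now assume that (i) holds and (ii) fails. Let $s\ge1$ be $q$ plus the number of vanishing entries of $F(\bar z)$. By MFCQ, $s\le n_0$.

We claim that $s<n_0$. If $s=n_0$, then (3) implies that no component of $g$ is active, and the active constraints have a nonsingular Jacobian. Let $J$ consist of the inactive entries of $F$, so that $J\in\mathcal J(D(\bar z))$. Deform $D$ linearly to

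$$z\mapsto\big(\nabla f(\bar z),\ \nabla c(\bar z),\ c(\bar z)+\nabla c(\bar z)(z-\bar z)\big).$$

Throughout the deformation, $\bar z$ is locally the only feasible point of branch $J$. The final branch map has one zero, near which it is affine and nonsingular. So $\operatorname{ind}_J(\bar z)=\pm1$, a contradiction.

Thus either $n_0\ge3$, or $n_0=2$ and $s=1$. In both cases Proposition 1a) in Appendix 1 applies at $D(\bar z)$. Take a neighborhood $U$ as in that proposition, and a cube $Q\subset Y$ centered at $\bar z$ with $D(Q)\subset U$. Since (ii) fails, $D|_{\partial Q}$ extends to a map $Q\to U\setminus\Sigma$. Replacing $D$ on $Q$ by this extension removes all solutions with $z\in Y$. As $U$ can be arbitrarily small, $S$ is not stable.

2°. Assume MFCQ and that no multiplier is critical. For $(u,y)\in\mathcal W$ write $r=\|\Phi(z,u,y)\|$. We first show that $\|z-\bar z\|=O(r)$ near the compact set $\{(\bar z,c(\bar z))\}\times\Lambda(D(\bar z))$.

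Otherwise there is a sequence $(z_j,u_j,y_j)\to(\bar z,c(\bar z),\bar y)$ with $t_j=\|z_j-\bar z\|>0$ and $r_j=o(t_j)$. We may assume that $(z_j-\bar z)/t_j\to d$ and that all $(u_j,y_j)$ lie in one convex polyhedral piece of $\mathcal W$. Expanding $\Phi$ gives

$$\frac{u_j-c(\bar z)}{t_j}\to\bar Bd,\qquad \frac{\bar B^\top(y_j-\bar y)}{t_j}\to\nabla^2L(\bar y)d .$$

The cone of feasible directions of that piece at $(c(\bar z),\bar y)$ is polyhedral. Its image under $(v,\eta)\mapsto(v,\bar B^\top\eta)$ is therefore closed. So (5) holds for some $\eta$, a contradiction.

Near the same compact set we have $y_{I_g}\ge0$, and $y_i=0$ whenever $c_i(\bar z)>0$. Also $\|\nabla f(\bar z)-\bar B^\top y\|=O(r+\|z-\bar z\|)$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. Hence

$$\|z-\bar z\|+\operatorname{dist}\big(y,\Lambda(D(\bar z))\big)\le\alpha r .$$

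Taking $r=0$ and using Lemma 1a) shows that $\bar z$ is isolated. For $(z,y)\in Z_n$ and $u=c^n(z)$ we have $r\le\xi_n$. So stability implies linear stability.

Conversely, let (5) hold with $d\ne0$. At the points $(\bar z+d/n,\ c(\bar z)+\bar Bd/n,\ \bar y+\eta/n)$, the value of $\Phi$ is $o(1/n)$. Subtract its two components, as constants, from $\nabla f$ and $c$. This gives an admissible sequence with $\xi_n=o(1/n)$ and $e_n\ge\|d\|/n$. ∎

## 4 Discussion

Suppose that second derivatives exist at $\bar z$ and that the multiplier $\bar y$ is unique and not critical. Then (ii) is a finite linear-algebraic test. For $J\in\mathcal J(D(\bar z))$, let $T_J$ be the directional derivative of $\Phi(z,\kappa_J(w))$ at its zero. It is piecewise linear, and the determinants of its pieces are those of

$$M_A=\begin{pmatrix}\nabla^2L(\bar y)&-\bar B_A^\top\\ \bar B_A&0\end{pmatrix},\qquad (I_F\setminus J)\cup I_h\cup\{i\mid\bar y_i\ne0\}\subseteq A\subseteq\{i\mid c_i(\bar z)=0\}.$$

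Noncriticality and uniqueness give $T_J^{-1}(0)=\{0\}$, so the remainder term does not affect the degree. For almost every $b$, therefore, $\operatorname{ind}_J(\bar z)$ is the sum of $\operatorname{sign}\det M_A$ over the pieces that contain a solution of $T_J=b$.

Up to the sign of the rows belonging to $h$, the $M_A$ are the matrices in assumption 6) of Birbil *et al.* (2004). Suppose only that they are all nonsingular. Then the active gradients are independent. Also, $\bar y$ is not critical, because (5) would give $M_A(d,\eta_A)=0$ for $A=\{i\mid c_i(\bar z)=0=(\bar Bd)_i\}$. If the determinants have a common sign for just one $J$, its index is nonzero. Theorem 2 therefore contains their Theorem 1. The next example needs no common sign on any branch.

**Example 1** Minimize $\tfrac12(-z_1^2+z_2^2-z_3^2)+\beta z_1z_3$ subject to $\min\{z_1,z_2\}=0$ and $z_3\ge0$.

The determinants for $A=\{1,2,3\}$ and $A=\{1,2\}$ are $1$ and $-1$, and both occur on every branch. For $\beta=1$ the origin is not isolated. For $\beta\ne1$ it is the only weakly stationary point, and by homogeneity its multiplier is not critical.

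To find the indices, subtract $(\varepsilon,0,\varepsilon)$ from $\nabla f$, with $\varepsilon>0$. The two branches that impose $z_1=0$ then have no solution. The branch $J=\{1\}$ requires

$$-z_1+\beta z_3\ge\varepsilon,\qquad \beta z_1-z_3\ge\varepsilon .$$

It has no solution for $\beta<1$. For $\beta>1$ it has the single nondegenerate solution $z_1=z_3=\varepsilon/(\beta-1)$. So the origin is linearly stable for $\beta>1$ and is not stable for $\beta\le1$.

For a continuum of stationary points, the degree class carries more information than the branch degrees.

**Example 2** Let $z=(z_1,z_2,t,s)$ and $v=t+\mathrm iz_1$. Let $P$ be a real polynomial with $P'(v)=(1+v)^3(1-v)$, and let $\varphi'(t)=((t^2-1)^+)^4$. Consider

$$f=z_2+\varphi(t)+ts^2+\operatorname{Im}P(v),\qquad \min\{z_1,z_2\}=0 .$$

Weak stationarity forces $y_2=1$ and $z_2=0$. The solutions with $z_1=0$ form an arc $S$, given by $s=0$, $|t|\le1$ and $y_1=P'(t)\ge0$.

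Add $\varepsilon\ge0$ to $\partial f/\partial t$. A solution near $S$ with $z_1>0$ has $\operatorname{Re}P'(v)=0$. Hence $v$ is near $\pm1$, $s=0$, and

$$P'(v)=-\mathrm i\,(\varepsilon+\varphi'(t)).$$

For $\varepsilon=0$ this is impossible, because $\varphi'$ vanishes to higher order than $P'$. So $S$ is isolated.

For small $\varepsilon>0$ there is no solution with $z_1=0$. The leading equations near the two ends are $8(v-1)=\mathrm i\varepsilon$ and $2(v+1)^3=-\mathrm i\varepsilon$. Their roots are simple and nonreal, and each has exactly one in the upper half-plane. Rescaling and the implicit function theorem give exactly one nondegenerate solution near each end. The Hessian in $(z_1,t)$ has negative determinant at both, while $\partial^2f/\partial s^2=2t$ has opposite signs. The two contributions cancel. Thus, near $S$, every branch has the connected solution set $S$ and degree zero.

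Now restrict $\Phi$ to the subset $\{u_2=0,\ u_1\ge0,\ y_1\le0,\ u_1y_1=0\}$ of $\mathcal W$, which is homeomorphic to $\mathbb R^2$. There the endpoint $t=1$ is an isolated zero, and the count above shows that its degree is $\pm1$. So (2) always has solutions near it for large $n$, and $S$ is stable.

The approximations in our necessity proofs are deterministic. The same failure occurs under independent sampling.

**Theorem 3** *Let $S\subseteq Z$ be nonempty, compact and isolated, but not stable, and let $Y$ be as in Lemma 1. There are independent, identically distributed random continuous maps $\zeta_1,\zeta_2,\dots:\Theta\to X$, with mean zero and integrable supremum norm, such that*

$$D^n=D+\frac1n\sum_{j\le n}\zeta_j$$

*is admissible and, almost surely, (2) has no solution with $z\in Y$ for infinitely many $n$.*

**Proof.** By Lemma 1c) there are continuous maps $\psi_k$ with $\|\psi_k\|_\infty\le2^{-k}$ and $(D+\psi_k)(Y)\subset X_0\setminus\Sigma$. This set is open, so the inclusion survives further perturbations smaller than some $\rho_k>0$.

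Let $\zeta$ take each of the *level $k$* values $\pm n_k\psi_k$ with probability $1/n_k$, and the value $0$ otherwise. Choose $n_1\ge9$ and $n_k\ge3n_{k-1}$ inductively. By the weak law of large numbers, we can take $n_k$ so large that the levels below $k$ contribute less than $\rho_k$ to the average of $n_k$ samples, except with probability $1/120$.

We have $\mathbb E\|\zeta\|_\infty\le2$ and $\mathbb E\zeta=0$. Averages of integrable, independent, identically distributed elements of a separable Banach space converge almost surely to their mean (Ledoux and Talagrand 1991, Chapter 7). So $D^n$ is admissible.

Consider the event that exactly one of the first $n_k$ samples has level at least $k$, and that it is the level $k$ value $+n_k\psi_k$. Its probability is at least $(1-3/n_k)^{n_k-1}>1/60$. Hence, for $n=n_k$, (2) has no solution with $z\in Y$ with probability at least $1/120$.

Failure for infinitely many $n$ thus has positive probability. This event is invariant under finite permutations of the samples, so it has probability one by the Hewitt-Savage zero-one law. ∎

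## 5 Summary and conclusions

We have replaced the sufficient condition of Birbil *et al.* (2004) by exact conditions for the same approximating systems. The characterization covers all compact solution sets when $n_0\ge3$, and single stationary points in every dimension. For single points with second derivatives it includes the linear error bound.

Our sufficient conditions also apply when the derivative estimates are the exact derivatives of the function estimates. We do not claim necessity for that smaller class, nor for general compact sets when $n_0\le2$. Stronger stationarity concepts are not treated here.

## Appendix 1: Removing solutions by perturbing the data

Let $n_0\ge2$, let $Q$ be an $n_0$-dimensional cube, and let $U\subseteq X_0$ be open and convex. Put $\sigma=\dim X-n_0$.

The set $\Sigma$ is the image of the $\sigma$-dimensional polyhedral set $\mathbb R^{N\times n_0}\times\mathcal W$ under

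$$\pi(B,u,y)=(B^\top y,B,u).$$

By (T1), any map of a compact polyhedron of dimension below $n_0$ into $U$ can be pushed off $\Sigma$ by an arbitrarily small change. So the open set $U\setminus\Sigma$ is $(n_0-2)$-connected. Let $\Pi(U)$ be its $(n_0-1)$st homotopy group.

Given a map $\partial Q\to U\setminus\Sigma$, extend it to $E:Q\to U$ and put $\iota_J=\deg_J\Phi^E$. The zero set is compact by Lemma 1a). By convexity of $U$ and homotopy invariance, $\iota_J$ depends only on the homotopy class of the boundary map.

Since $U$ is contractible, $\Pi(U)$ is the $n_0$th homotopy group of the pair $(U,U\setminus\Sigma)$. Its operation places two cubes side by side, with the common face mapped to the base point. Additivity of the degree therefore makes each $\iota_J:\Pi(U)\to\mathbb Z$ a homomorphism. These homomorphisms are compatible with enlarging $U$.

**Proposition 1** *Let $n_0\ge2$ and $\bar x=(\bar a,\bar B,\bar u)\in X_0$. There are arbitrarily small open convex neighborhoods $U\subseteq X_0$ of $\bar x$ with the following properties, where*

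$$\mathcal V=\{(u,y)\in\mathcal W\mid(\bar B^\top y,\bar B,u)\in U\}.$$

*a) Suppose that $n_0\ge3$, or that $n_0=2$ and exactly one $\bar u_i$ with $i\in I_F$ vanishes. Then $(\iota_J)_{J\in\mathcal J(\bar x)}$ is injective on $\Pi(U)$.*

*b) Let $\Psi:Q\times\mathcal W\to\mathbb R^\nu$ be continuous, with a compact zero set contained in $\operatorname{int}Q\times\mathcal V$. Then some $\gamma\in\Pi(U)$ satisfies $\iota_J(\gamma)=\deg_J\Psi$ for all branches $J$.*

**Proof.** If $\bar x\notin\Sigma$, take $U$ disjoint from $\Sigma$; both assertions are then trivial. Otherwise write $\mathcal J=\mathcal J(\bar x)$. For $J\in\mathcal J$ fix a vertex $y^J$ of the polytope $\{y\in\Lambda(\bar x)\mid y_J=0\}$. Put $J(u)=\{i\in I_F\mid u_i>0\}$.

Choose a small open box $U=U_a\times U_B\times U_u$ centered at $\bar x$ such that:

- $u_i>0$ on $U$ whenever $\bar u_i>0$;
- $J(u)\in\mathcal J$ for all $(a,B,u)\in U\cap\Sigma$;
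- $B^\top y^J\in U_a$ for all $B\in U_B$ and $J\in\mathcal J$.

The second property holds for small $U$ by Lemma 1a). The third is then obtained by shrinking $U_B$ alone.

*Step 1: an upper bound on the number of generators.* Let $W\subset\mathbb R^{N\times n_0}\times\mathcal W$ be the preimage of $U$ under $\pi$. Partition it into the sets $W^J$, $J\in\mathcal J$, on which $J(u)=J$. Each $W^J$ is open in $\mathbb R^{N\times n_0}\times\mathcal W_J\cong\mathbb R^\sigma$.

Each $W^J$ is also connected. Starting at any of its points, move $u_{I_g}$ linearly to $\bar u_{I_g}$, then $y$ to $y^J$, then $B$ to $\bar B$, and finally $u_J$ to a fixed positive vector. By the choice of $U$, this path stays in $W^J$. Hence $H^\sigma_c(W^J)\cong\mathbb Z$.

Order $\mathcal J$ by nonincreasing cardinality. Positive coordinates stay positive nearby, so the union $O_j$ of the first $j$ sets $W^J$ is open in $W$. By (T5), the sequence

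$$H_c^\sigma(O_{j-1})\to H_c^\sigma(O_j)\to H_c^\sigma(O_j\setminus O_{j-1})\cong\mathbb Z$$

is exact. By induction, $H^\sigma_c(W)$ is generated by at most $|\mathcal J|$ elements. The same argument with $B=\bar B$ fixed shows that $H^\nu_c(\operatorname{int}Q\times\mathcal V)$ is generated by at most $|\mathcal J|$ elements.

*Step 2: transfer to $\Pi(U)$.* The map $\pi:W\to U\cap\Sigma$ is onto and, by Lemma 1a), proper. Its fibers are the convex sets $\Lambda(x)$. By (T3) and (T4),

$$H_{n_0-1}(U\setminus\Sigma)\cong H_{n_0}(U,U\setminus\Sigma)\cong H^\sigma_c(U\cap\Sigma)\cong H_c^\sigma(W).$$

For $n_0\ge3$, this group is $\Pi(U)$ by (T2).

In the case $n_0=2$ of a), we have $|\mathcal J|=1$ and $U\cap\Sigma\subset\{u_i=0\}$, where $i$ is the single active index in $I_F$. Let $C$ consist of the points of $U$ whose projection on this hyperplane lies outside $\Sigma$. Then $U\setminus\Sigma$ is the union of the two open sets $C\cup\{x\in U\mid\pm u_i>0\}$. Each is contractible: first move $u_i$ to a fixed value of the appropriate sign, then contract the other coordinates. By (T2), $\Pi(U)$ is a free group. Its abelianization is cyclic, so it is cyclic.

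Under either hypothesis of a), therefore, $\Pi(U)$ is abelian with at most $|\mathcal J|$ generators.

*Step 3: test maps.* Fix $J\in\mathcal J$ and let

$$A=(I_F\setminus J)\cup I_h\cup\{i\in I_g\mid y^J_i>0\}.$$

The rows of $\bar B_A$ are independent because $y^J$ is a vertex. Choose $y'$ near $y^J$ with support exactly $A$. Choose $u'$ near $\bar u$, zero on $A$ and positive elsewhere. For small $\varepsilon>0$, define a map of $Q=[-1,1]^{n_0}$ into $U$ by

$$E_J(z)=(\bar B^\top y'+\varepsilon z,\ \bar B,\ u'+\varepsilon\bar Bz).$$

If $y\in\Lambda(E_J(z))$, then $y$ vanishes off $A$ and $\bar B_A^\top(y_A-y'_A)=\varepsilon z$. So $y_A$ is close to $y'_A$ and has no zero component. Complementarity gives $\bar B_Az=0$, and hence $z=0$ and $y=y'$.

Near this unique zero, $\Phi^{E_J}(z,\kappa_J(w))$ is affine with determinant

$$\det\begin{pmatrix}\varepsilon I&-\bar B_A^\top\\ \varepsilon\bar B_A&0\end{pmatrix}\neq0 .$$

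Thus $\iota_J(E_J)=\pm1$. If $J\not\subseteq J'$, then $(u',y')\notin\mathcal W_{J'}$, so $\iota_{J'}(E_J)=0$. The matrix $(\iota_{J'}(E_J))_{J,J'\in\mathcal J}$ is therefore triangular with diagonal entries $\pm1$.

*Step 4: conclusion.* A surjective homomorphism from an abelian group with at most $k$ generators onto $\mathbb Z^k$ is bijective. Steps 2 and 3 thus prove a).

For the same reason, Steps 1 and 3 show that the homomorphisms (4), for $J\in\mathcal J$, map $H^\nu_c(\operatorname{int}Q\times\mathcal V)$ isomorphically onto $\mathbb Z^{\mathcal J}$, and that the classes $[\Phi^{E_J}]$ form a basis. Write $[\Psi]=\sum_Jk_J[\Phi^{E_J}]$. Applying (4) for an arbitrary branch shows that $\gamma=\sum_Jk_J[E_J|_{\partial Q}]$ satisfies b). ∎

We call the neighborhoods in Proposition 1 *good*. The next result converts arbitrary perturbations of $\Phi$ into perturbations of the data.

**Proposition 2** *Let $n_0\ge3$, and let $Y\subset\Theta$ be a finite union of closed cubes of a grid with $D(Y)\subset X_0$. Suppose that $\Phi$ is a uniform limit on $Y\times\mathcal W$ of continuous zero-free maps. Then $D|_Y$ is a uniform limit of continuous maps $Y\to X_0\setminus\Sigma$.*

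**Proof.** Fix $\delta>0$. By compactness there is $\rho>0$ such that every set of diameter below $3\rho$ that meets $D(Y)$ lies in a good neighborhood of diameter below $\delta$.

For each point of $D(Y)$ choose a good neighborhood $U$ of diameter below $\rho$, with its set $\mathcal V$. By Lemma 1a), if $x=(a,B,u)$ is close enough to that point, then $(u,y)\in\mathcal V$ for all $y\in\Lambda(x)$. By compactness we can refine the grid and find $\varepsilon>0$ so that each cube $Q$ has such a pair $(U_Q,\mathcal V_Q)$ with

$$z\in Q,\ \|x-D(z)\|<\varepsilon\quad\Longrightarrow\quad x\in U_Q\ \text{ and }\ (u,y)\in\mathcal V_Q\ \ \forall y\in\Lambda(x).\tag{6}$$

Orient each facet $R$ of the grid, and let $(U_R,\mathcal V_R)$ be the pair of one cube containing it.

By (T1), there is a continuous $E_0$ within $\varepsilon/4$ of $D$ that misses $\Sigma$ on all facets. Take a zero-free $\Psi_1$ within $\varepsilon/4$ of $\Phi$, and put

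$$\Psi_t=(1-t)\Phi^{E_0}+t\Psi_1=\Phi^{(1-t)E_0+tD}+t(\Psi_1-\Phi).$$

If $\|\Psi_t(z,u,y)\|\le\varepsilon/4$, then $y\in\Lambda(x)$ for some $x=(a,B,u)$ within $\varepsilon/2$ of $D(z)$. By (6) and Lemma 1a), such points form a compact set. Those with $z\in R$ satisfy $(u,y)\in\mathcal V_R$.

The sets $\partial R\times[0,1]\times\mathcal W$ have dimension $\nu-1$. By (T1), an arbitrarily small uniform change of the homotopy makes it zero-free on them. By the compactness just noted, a small enough change creates no zeros at $t=1$, creates none over the facets at $t=0$, and preserves the degrees over the cubes at $t=0$.

Regard $R\times[0,1]$ as an $n_0$-cube. The homotopy now has branch degrees $d_J(R)$ over it. Apply (T7) to $Q\times[0,1]$ and branch $J$. The face $t=1$ contributes nothing. After fixing the overall sign of $d_J$, we obtain

$$\iota_J(E_0|_{\partial Q})+\sum_{R\subset\partial Q}[Q:R]\,d_J(R)=0\qquad\text{for all }Q\text{ and }J,\tag{7}$$

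where $[Q:R]=\pm1$ is the incidence number.

By Proposition 1b), there is $\gamma_R\in\Pi(U_R)$ with $\iota_J(\gamma_R)=d_J(R)$ for all $J$. Modify $E_0$ in the relative interior of $R$ by inserting a sphere that represents $\gamma_R$, joined to $E_0(R)$ by a path in $U_R\setminus\Sigma$. The modified maps agree with $E_0$ on each $\partial R$. They therefore define a continuous map $E$ on the union of the facets, with $E(R)\subset U_R\setminus\Sigma$.

Fix a cube $Q$. The sets $U_R$ of its facets all meet $U_Q$, so together with $U_Q$ they lie in one good neighborhood $U$ of diameter below $\delta$. In $\Pi(U)\cong H_{n_0-1}(U\setminus\Sigma)$ we have

$$[E|_{\partial Q}]=[E_0|_{\partial Q}]+\sum_{R\subset\partial Q}[Q:R]\,\gamma_R .$$

By (7), every $\iota_J$ vanishes on this class. By Proposition 1a), the class is zero, so $E$ extends to a map $Q\to U\setminus\Sigma$. Since $D(Q)\subset U$, the extension is within $\delta$ of $D$. Doing this for every cube completes the proof. ∎

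## Appendix 2: Topological results used

Coefficients are integers, and cohomology is Alexander-Spanier cohomology. For (T2)–(T7) see Spanier (1966), Chapters 3, 4 and 6–8.

**(T1) General position.** A locally Lipschitz image in $\mathbb R^k$ of a polyhedral set of dimension below $k$ has measure zero. Hence a continuous map from such a closed set into $\mathbb R^k$ can be made zero-free by smoothing and an arbitrarily small translation. Applied to differences of points, the same fact moves a compact $j$-dimensional polyhedron off a polynomial image of a $\sigma$-dimensional polyhedral set when $j+\sigma<k$.

**(T2) Hurewicz and van Kampen.** For $j\ge2$, the $j$th homotopy and homology groups of a $(j-1)$-connected space are naturally isomorphic. For a path-connected space, $H_1$ is the abelianized fundamental group. A union of two intersecting, simply connected open subsets of a Euclidean space has a free fundamental group.

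**(T3) Duality.** If $A$ is closed in an open set $U\subseteq\mathbb R^k$, then $H_j(U,U\setminus A)\cong H_c^{k-j}(A)$. In particular, $H^k_c(U)\cong\mathbb Z$ if $U$ is nonempty and connected.

**(T4) Vietoris-Begle.** A proper continuous surjection between locally compact metric spaces, with contractible fibers, induces isomorphisms in compactly supported cohomology.

**(T5) Exact sequence.** If $O$ is open in a locally compact metric space $W$, then $H_c^j(O)\to H^j_c(W)\to H^j_c(W\setminus O)$ is exact.

**(T6) Hopf extension.** Let $(P,P_0)$ be a compact polyhedral pair with $\dim P\le\nu$, where $\nu\ge2$. Let $\Psi:(P,P_0)\to(\mathbb R^\nu,\mathbb R^\nu\setminus\{0\})$ be continuous. Then $\Psi|_{P_0}$ has a zero-free extension to $P$ if and only if the generator pulls back to zero in $H^\nu(P,P_0)$. The same holds with an open ball about $0$ in place of $\mathbb R^\nu$.

**(T7) Degree on a boundary.** Let $C$ be an $(n_0+1)$-cube. Let $\Psi:C\times\mathbb R^N\to\mathbb R^{n_0+N}$ be continuous, with compact zero set and no zeros over the faces of codimension two. Then the Brouwer degrees over the facets of $C$, taken with the boundary orientation, sum to zero.
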